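\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{b}}
\newcommand{\cv}{\boldsymbol{c}}
\newcommand{\xv}{\boldsymbol{x}}

\begin{document}

\title{Latency-Communication Trade-Off for Map-Shuffle-Reduce Systems with Stragglers and Many Inputs: Multicasting Gain $q\mu+N/n-1$ for Tall Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A map-shuffle-reduce system multiplies an $m\times n$ matrix by $N$ input vectors. Each of its $K$ servers stores a fraction $\mu$ of the matrix, and the fastest $q$ servers exchange data to produce the outputs. The known trade-off between latency and communication load does not involve $n$. This work shows that, for sufficiently large $m$ (exponential in $nN$), the load $N/(q\mu+N/n-1)$ is achievable for all inputs and any $K$. The multicasting gain due to storage and the gain due to linear dependence among the inputs therefore add up. The scheme stores parities that mix different columns of the matrix. For linear storage and arbitrary shuffling, the load is at least $N(1-\mu)^2/(q\mu+N/n+1)$, so the scheme is asymptotically optimal in this class as $\mu\to0$ and $q\mu+N/n\to\infty$. If $N/n\geq\max\{q\mu,1/\mu\}$ and $N/q$ divides $n$, it is within a factor $1/(1-\mu)$ of every scheme that splits the outputs equally among the servers, linear or not. Storing coded rows, as in the standard model, is shown to be strictly suboptimal.
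\end{abstract}

\section{Introduction}

Consider $K$ servers that compute the product $\mathbf{Y}=\A\X$ of an $m\times n$ matrix $\A$ and an $n\times N$ matrix $\X$. Before $\X$ is known, each server stores information about $\A$, up to a fraction $\mu$ of its size. The input $\X$ is then given to all servers. The \emph{map phase} ends when $q$ servers have finished their local computations, and the others are treated as stragglers. In the \emph{shuffling phase} these $q$ servers multicast messages to one another. In the \emph{reduce phase} each of them outputs some of the columns of $\mathbf{Y}$.

A larger $q$ increases the latency but lowers the communication load $L$, which is measured in columns of $\mathbf{Y}$. This trade-off was introduced in \cite{LMA} and improved in \cite{ZS}. Both works store coded rows of $\A$ and obtain loads proportional to $N$. The reference value, attained without stragglers when $q\mu$ is an integer, is $N(1-\mu)/(q\mu)$. It corresponds to a multicasting gain of $q\mu$ \cite{LMYA}.

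These expressions do not contain $n$, although the trade-off is defined in \cite{ZS} for large $N$. Once $N>n$ the outputs are linearly dependent, and the servers can always finish the job at load $n$ by exchanging all of $\A$. This is a gain of $N/n$ of an entirely different nature. The question addressed here is whether the two gains can be obtained together.

We show that they add up. If $m$ is sufficiently large, then
\begin{align}\label{eq:intro}
L=\frac{N}{q\mu+N/n-1}
\end{align}
is achievable for all inputs and any number of stragglers. This is up to twice as small as $\min\{n,N/(q\mu)\}$. We prove that no scheme with linear storage has gain $N/L$ above $(q\mu+N/n+1)/(1-\mu)^2$. Hence, as $\mu\to0$ and $q\mu+N/n\to\infty$, the optimal load under linear storage obeys
\begin{align}\label{eq:law}
\frac1L=(1+o(1))\Big(\frac1n+\frac{q\mu}{N}\Big),
\end{align}
whatever the ratio $N/n$. For $N/n\geq\max\{q\mu,1/\mu\}$, under a divisibility condition and an equal split of the outputs, we remove the linearity assumption and match \eqref{eq:intro} within a factor $1/(1-\mu)$. We also prove that coded rows cannot attain \eqref{eq:law} in general.

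Section~\ref{sec:model} gives the model and reviews related work. Section~\ref{sec:main} presents an example, the main results, the general scheme and the lower bounds. Section~\ref{sec:end} discusses limitations and open problems.

\textbf{Notation:} We write $[P]=\{1,\dots,P\}$ and $\F=\F_{2^T}$. Bold letters denote matrices and vectors, and $\bv(i)$ is the $i$th entry of $\bv$. For a set $\mathcal S$, we abbreviate $\mathcal S\cup\{u\}$ to $\mathcal S+u$ and $\mathcal S\setminus\{u\}$ to $\mathcal S-u$.

\section{System Model and Background}\label{sec:model}

\subsection{System Model}

Let $\A\in\F^{m\times n}$ and $\X=[\xv_1,\dots,\xv_N]\in\F^{n\times N}$. Throughout, $2\leq q\leq K$, $1/q\leq\mu<1$, and $q$ divides $N$. We put
\begin{align}
t=q\mu,\qquad s=N/n,\qquad d=N/q .
\end{align}

Server $k$ stores a function $Z_k$ of $\A$ consisting of at most $\mu mnT$ bits. The storage is \emph{linear} if each $Z_k$ is an $\F_2$-linear function of the bits of $\A$. This covers all $\F$-linear functions of the entries. It is \emph{row-coded} if $Z_k=\mathbf{G}_k\A$ for a matrix $\mathbf{G}_k$ with at most $\mu m$ rows, which is the model of \cite{LMA,ZS}.

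\emph{Map phase:} Each server multiplies at most $\mu m$ stored rows by $\X$. The phase ends when a set $\Q\subseteq[K]$ of $q$ servers has finished. This set is arbitrary and is not known when the storage is filled.

\emph{Shuffling phase:} The outputs are split according to a partition $\{\mathcal R_k\}_{k\in\Q}$ of $[N]$, which may depend on $\Q$ but not on $\A$ or $\X$. The split is \emph{balanced} if $|\mathcal R_k|=d$ for all $k$. The servers in $\Q$ then multicast a sequence of messages. Each message is any function of the sender's storage, of $\X$, and of the earlier messages. The order and lengths of the messages may depend on $\Q$ and $\X$.

\emph{Reduce phase:} From $Z_k$, $\X$ and the messages, server $k\in\Q$ must compute $\A\xv_j$ for all $j\in\mathcal R_k$. This must succeed for all $\A$, $\X$ and $\Q$.

\emph{Performance criteria:} The latency $D(q)$ is the mean time until $q$ servers finish the map phase. For shifted exponential computing times, $D(q)=\mu N\big(1+\sum_{j=K-q+1}^{K}1/j\big)$ \cite{LMA}. As in \cite{LMA,ZS}, the time spent on encoding and decoding messages is not counted. The load $L$ is the largest total number of bits sent, over all $\Q$ and $\X$, divided by $mT$. We write $L^*_{\rm lin}(q)$ for the infimum of $L$ over $m$, $T$ and all schemes with linear storage.

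\subsection{Background}

The scheme of \cite{LMA} encodes the rows of $\A$ with a Maximum Distance Separable (MDS) code, replicates the coded rows, and shuffles by coded multicasting \cite{MN,LMYA}. The improvement in \cite{ZS} lets the replicas protect against stragglers as well. Both schemes deliver the outputs as if they were independent. So does the lower bound of \cite{LMA}, which grows linearly in $N$ and therefore cannot hold for large $N/n$.

Linear dependence is used in \cite{Horii} to compress the multicast messages of \cite{LMYA}. In cache-aided retrieval of linear functions \cite{Wan1,Wan2}, it can make some messages redundant. Storage coded across files is known to help when caches are small and whole files are requested \cite{CFL,GV}.

Our scheme builds on two earlier ideas. The first is to exchange the roles of the stored and the transmitted symbols in the scheme of \cite{MN}. This appears in demand-private caching \cite{LLK}, for a central transmitter and requests for single files. The second is to apply one linear shuffle to each piece of an MDS codeword, in the spirit of recent work on caching with offline users \cite{Tun}. Here they are adapted to arbitrary input matrices and to servers that must form the messages themselves. The origins of the converse techniques are given in Section~\ref{sec:converse}.

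\section{Coding Scheme Based on Cross-Column Parities}\label{sec:main}

Earlier schemes store whole coded rows and transmit sums that mix different columns. The proposed scheme does the opposite. It stores parities that mix different columns, and it transmits whole coded rows whose coefficients are the entries of $\X$. We start with an example, then state the results, and finally give the proofs.

\subsection{Illustrative Example}\label{sec:example}

Let $K=6$, $q=4$, $n=2$, $N=4$, $m=52$ and $\mu=29/104$. Since $K\mu<2$, the schemes of \cite{LMA,ZS} replicate no rows and have load $3$. Exchanging all of $\A$ has load $2$.

\emph{Storage:} Split $\A$ into four blocks of $13$ rows, and encode them into $\B_1,\dots,\B_6$ with a $(6,4)$ MDS code. Name the rows of a block $\B$ as $\bv_0$ and $\bv_{k,i}$, with $k\in[6]$ and $i\in[2]$. Define the parity
\begin{align*}
p_k(\B)=\bv_{k,1}(1)+\bv_{k,2}(2).
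\end{align*}
Server $k$ stores $\B_k$, together with $p_k$ of three other blocks. This takes $26+3=29$ symbols. By linearity and the MDS property, it knows $p_k(\B_j)$ for every $j$.

\emph{Shuffling phase:} Let $\xv^{(k)}$ be the input assigned to server $k\in\Q$, and let $\xv^{(k)}=\mathbf 0$ for a straggler. Each server in $\Q$ sends, for its own block, the $12$ rows
\begin{align*}
\cv_{k,i}=\bv_{k,i}+\xv^{(k)}(i)\,\bv_0 .
\end{align*}

\emph{Reduce phase:} The row $\bv_0$ is never sent. However, since the field has characteristic two,
\begin{align*}
\cv_{k,1}(1)+\cv_{k,2}(2)+p_k(\B)=\bv_0\xv^{(k)} .
\end{align*}
With this symbol and the received rows, server $k$ computes $\B\xv^{(k)}$. It does so for four blocks and obtains $\A\xv^{(k)}$. The load is $4\cdot12\cdot2/52=24/13$. One parity per block replaces an entire row of that block, whatever the inputs are.

\subsection{Main Results}

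\begin{proposition}\label{p:ach}
For every $K\geq q$ and all $n$ and $N$,
\begin{align}\label{eq:ach}
L^*_{\rm lin}(q)\leq\frac{N}{s+\frac{q}{q-1}(t-1)}\leq\frac{N}{t+s-1}.
\end{align}
\end{proposition}
\begin{proof}
See Section~\ref{sec:scheme}.
\end{proof}

The next two propositions are the matching lower bounds.

\begin{proposition}\label{p:lin}
Every scheme with linear storage, with any split of the outputs and any shuffling, has
\begin{align}\label{eq:lin}
L\geq\frac{N(1-\mu)^2}{t+s+1}.
\end{align}
\end{proposition}

\begin{proposition}\label{p:any}
Suppose that $s\geq\max\{t,1/\mu\}$ and that $d$ divides $n$. Every scheme with a balanced split, with arbitrary storage and any shuffling, has
\begin{align}\label{eq:any}
L\geq\frac{N(1-\mu)}{t+(1-\mu)s}\geq(1-\mu)\,\frac{N}{t+s-1}.
\end{align}
\end{proposition}
\begin{proof}
Both propositions are proved in Section~\ref{sec:converse}.
\end{proof}

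\begin{remark}
Propositions~\ref{p:ach} and~\ref{p:lin} give
\begin{align*}
t+s-1\leq\frac{N}{L^*_{\rm lin}(q)}\leq\frac{t+s+1}{(1-\mu)^2},
\end{align*}
which proves \eqref{eq:law}. Neither side depends on $K$. The lower bounds hold for all $m$ and $T$, and they remain valid if the messages come from a central node that knows $\A$.
\end{remark}

Call a shuffle \emph{row-wise} if each server $k\in\Q$ sends a matrix $\mathbf{H}_k\A$ that it can compute from $Z_k$, where $\mathbf{H}_k$ may depend on $\X$ and $\Q$. The proposed scheme is row-wise. In this class the additive constant in \eqref{eq:ach} is also asymptotically optimal.

\begin{proposition}\label{p:rowshuffle}
Let $1\leq s\leq\sqrt q$. Every scheme with a balanced split and a row-wise shuffle, with arbitrary storage, has
\begin{align}
L\geq\frac{N}{t+s-1}-\frac{3n}{\sqrt q}.
\end{align}
\end{proposition}

Finally, coding across columns cannot be dispensed with.

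\begin{proposition}\label{p:row}
Let $s\geq1$. Every scheme with row-coded storage, with any split of the outputs and any shuffling, has
\begin{align}\label{eq:row}
L\geq n-\mu\sum_{c=1}^{n}\Big\lceil\frac cd\Big\rceil\geq n\Big(1-\frac{t}{2s}-\mu\Big).
\end{align}
\end{proposition}
\begin{proof}
Both propositions are proved in Section~\ref{sec:converse}.
\end{proof}

\begin{remark}
Let $s=2t$, $t\to\infty$ and $\mu\to0$. Then row-coded storage needs $L\geq(3/4-o(1))n$, while the proposed scheme achieves $(2/3+o(1))n$. For $1\ll t\ll s\ll q$, row-coded storage obtains at most about half of the saving $n-L$ of the proposed scheme.
\end{remark}

Table~\ref{tab} gives a numerical comparison. At $N/n=40$, the proposed load is within $3.5\%$ of the lower bound for arbitrary storage, and it is below the load of every row-coded scheme.

\begin{table}[h]
\centering
\caption{Normalized load $L/n$ for $q=400$, $\mu=1/20$ and any $K\geq q$}\label{tab}
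\begin{tabular}{lccc}
\hline
$N/n$ & $20$ & $40$ & $100$\\ \hline
Proposed scheme \eqref{eq:ach} & $0.512$ & $0.677$ & $0.840$\\
Lower bound \eqref{eq:any}, arbitrary storage & $0.487$ & $0.655$ & $0.826$\\
Lower bound \eqref{eq:row}, row-coded storage & $0.475$ & $0.725$ & $0.875$\\ \hline
\end{tabular}
\end{table}

\subsection{General Scheme and Proof of Proposition~\ref{p:ach}}\label{sec:scheme}

Fix a rational $\beta\in(0,1]$ with
\begin{align}\label{eq:beta}
\frac1\beta\leq1+\frac{q}{q-1}\cdot\frac{t-1}{s}.
\end{align}
We construct a scheme with load $\beta n$. The infimum over such $\beta$ gives \eqref{eq:ach}.

Let $\U$ be a set of $U$ labels. It contains a special label $0$, all triples $(k,l,i)\in[K]\times[d]\times[n]$, and enough dummy labels to make $r=\beta U$ an integer. Put $\U_{k,l}=\{(k,l,i):i\in[n]\}$, and write $i(v)=i$ for $v=(k,l,i)$. Let $m=q\binom Ur$ and $2^T\geq K$.

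\emph{Storage:} Split $\A$ into $q$ blocks of $\binom Ur$ rows, and encode them into $\B_1,\dots,\B_K$ with a $(K,q)$ MDS code. Index the rows $\bv_{\mathcal S}$ of a block $\B$ by the $r$-subsets $\mathcal S$ of $\U$. For $l\in[d]$ and each $(r+1)$-subset $\mathcal T$ of $\U$, define the symbol
\begin{align}\label{eq:parity}
p_{k,l,\mathcal T}(\B)=\sum_{v\in\mathcal T\cap\,\U_{k,l}}\bv_{\mathcal T-v}\big(i(v)\big).
\end{align}
Server $k$ stores $\B_k$, and all its parities \eqref{eq:parity} for $q-1$ other blocks. The parities are linear in $\B$, and every block is a linear combination of any $q$ blocks. Hence server $k$ can compute its parities for every $\B_j$. The stored fraction is
\begin{align*}
\frac1q+\frac{(q-1)\,d\binom U{r+1}}{qn\binom Ur}
=\frac1q\Big(1+\frac{q-1}{q}\,s\,\frac{U-r}{r+1}\Big)\leq\mu,
\end{align*}
by $(U-r)/(r+1)\leq1/\beta-1$ and \eqref{eq:beta}.

\emph{Map phase:} Server $k$ holds only $m/q\leq\mu m$ whole rows, so the latency is at most $D(q)$. Its message below depends only on $\B_k$, which is determined by $\B_k\X$ when $\X$ has rank $n$.

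\emph{Shuffling phase:} Take a balanced split, and let $\xv_{k,1},\dots,\xv_{k,d}$ be the inputs assigned to $k\in\Q$. Set $\xi_0=1$ and $\xi_{(k,l,i)}=\xv_{k,l}(i)$ for $k\in\Q$. Set $\xi_u=0$ for all other labels. For each $(r-1)$-subset $\mathcal P$ of $\U$, define the coded row
\begin{align}\label{eq:message}
\cv_{\mathcal P}=\sum_{u\notin\mathcal P}\xi_u\,\bv_{\mathcal P+u}.
\end{align}
Each server in $\Q$ sends, for its own block, the rows $\cv_{\mathcal P}$ with $0\notin\mathcal P$. The load is $qn\binom{U-1}{r-1}/m=nr/U=\beta n$.

The remaining rows \eqref{eq:message} can be deduced. For an $(r-2)$-subset $\mathcal P'$ we have $\sum_{u\notin\mathcal P'}\xi_u\cv_{\mathcal P'+u}=\mathbf 0$, because every term $\xi_u\xi_{u'}\bv_{\mathcal P'+u+u'}$ occurs twice. If $0\notin\mathcal P'$, this relation expresses $\cv_{\mathcal P'+0}$ through transmitted rows.

\emph{Reduce phase:} For $k\in\Q$, $l\in[d]$ and every $r$-subset $\mathcal S$, we claim that
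\begin{align}\label{eq:decode}
\bv_{\mathcal S}\,\xv_{k,l}=\sum_{u\notin\mathcal S}\xi_u\,p_{k,l,\mathcal S+u}(\B)+\sum_{v\in\mathcal S\cap\,\U_{k,l}}\cv_{\mathcal S-v}\big(i(v)\big).
\end{align}
Expand both sums into terms indexed by pairs $(u,v)$, using \eqref{eq:parity} and \eqref{eq:message}. In each sum, the pairs with $u\neq v$ are those with $u\notin\mathcal S$ and $v\in\mathcal S\cap\U_{k,l}$. They contribute $\xi_u\bv_{\mathcal S+u-v}(i(v))$ to both sums, so they cancel. A pair with $u=v\in\U_{k,l}$ contributes $\xi_v\bv_{\mathcal S}(i(v))$. It occurs in the first sum if $v\notin\mathcal S$, and in the second if $v\in\mathcal S$. These terms add up to $\bv_{\mathcal S}\xv_{k,l}$, which proves \eqref{eq:decode}.

Server $k$ therefore obtains $\B_j\xv_{k,l}$ for all $j\in\Q$, and then $\A\xv_{k,l}$ by MDS decoding. This proves Proposition~\ref{p:ach}. The example is the case $r=U-1$, with each row named by its missing label.

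\begin{remark}
Every server applies the same linear map \eqref{eq:message} to its block, so the $K$ possible messages form an MDS codeword. Once the split is fixed, any $q$ of them suffice, whether or not their senders are reducers. Any $q+2e$ of them suffice when up to $e$ are corrupted.
\end{remark}

\subsection{Proofs of Propositions~\ref{p:lin}--\ref{p:row}}\label{sec:converse}

Take $\Q=[q]$, let $\A$ be uniformly distributed, and put $\beta=L/n$. For each fixed $\X$, the transcript $M$ of the shuffle is a function of $\A$ with $H(M)\leq\beta mnT$. All inputs used below are unit or zero vectors, so a server simply \emph{requests} columns of $\A$.

Unless stated otherwise, entropies are divided by $mnT$. A space $B$ of $\F_2$-linear functionals of the bits of $\A$ is identified with the list of their values. Its entropy $|B|$ is its dimension divided by $mnT$.

The following lemma sorts a list of subspaces into a chain by repeated sums and intersections. Such uncrossing is standard, and related arguments are used for linear regenerating codes \cite{PK}. The case $l=1$ corresponds to the sequential cut-set bound of \cite[Lemma~2]{YMA}.

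\begin{lemma}\label{lem}
Let $B_1,\dots,B_J$ be spaces of functionals. Let $F^0_j$ be the whole space, and for $l\geq1$ set
\begin{align}\label{eq:flags}
F_0^l=\{0\},\qquad F_j^l=F_{j-1}^l+\big(F_{j-1}^{l-1}\cap B_j\big).
\end{align}
Then, for every function $V$ of $\A$ and every $l\geq1$,
\begin{align}
&\sum_{l'\geq1}|F_j^{l'}|=\sum_{j'\leq j}|B_{j'}|,\label{eq:lemA}\\
&\sum_{j=1}^{J}I\big(V;B_j\,\big|\,B_j\cap F^l_{j-1}\big)\leq l\,H(V).\label{eq:lemB}
\end{align}
\end{lemma}

The proof is in the Appendix. We also use the following fact. For $x\geq0$ and $\Lambda=\lfloor x\rfloor+1$,
\begin{align}\label{eq:chord}
\Big(\Lambda-\frac x2\Big)\Big/\binom{\Lambda+1}{2}\geq\frac1{x+1}.
\end{align}
Indeed, for fixed $\Lambda$ the left side is the chord of the convex right side over $[\Lambda-1,\Lambda]$.

\subsubsection{Linear storage (Proposition~\ref{p:lin})}

Let $\nu_k=|\mathcal R_k|/n$, so that $\sum_k\nu_k=s$. If some $\nu_k\geq1$, that server can request all of $\A$. Then $L\geq n(1-\mu)$, which implies \eqref{eq:lin}.

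Otherwise, let each server $k$ independently request a uniformly random set of $|\mathcal R_k|$ columns, and let $W_k$ be the space of their functionals. For any fixed space $C$,
\begin{align}\label{eq:han}
\E\big[\,|W_k+C|-|C|\,\big]\geq\nu_k(1-|C|).
\end{align}
To see this, add all $n$ columns to $C$ in random order. The expected increments are non-increasing and sum to $1-|C|$.

For each $\X$, apply Lemma~\ref{lem} with $B_k=Z_k+W_k$ and $V=M$. Write $F=F^l_{k-1}$. Since $Z_k\subseteq B_k$, and since $(M,Z_k)$ determines $B_k$,
\begin{align*}
I(M;B_k\mid B_k\cap F)&\geq I\big(M;B_k\mid Z_k+(B_k\cap F)\big)\\
&=|B_k|-|Z_k+(B_k\cap F)|=|W_k+Z_k+F|-|Z_k+F| .
\end{align*}
The last step uses $Z_k+(B_k\cap F)=B_k\cap(Z_k+F)$.

The space $F$ depends only on the requests of servers $1,\dots,k-1$. So \eqref{eq:lemB} and \eqref{eq:han} give
\begin{align*}
l\beta\geq\sum_k\nu_k\big(1-\mu-\E|F^l_{k-1}|\big).
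\end{align*}
Summing over $l\in[\Lambda]$ and using \eqref{eq:lemA}, we get
\begin{align*}
\binom{\Lambda+1}2\beta\geq s(1-\mu)\Lambda-\sum_k\nu_k\sum_{j<k}(\mu+\nu_j).
\end{align*}
The same inequality holds with the order of the servers reversed. The two double sums add up to at most $s(t+s)$. Averaging the two inequalities gives
\begin{align*}
\binom{\Lambda+1}2\beta\geq s(1-\mu)\Big(\Lambda-\frac x2\Big),\qquad x=\frac{t+s}{1-\mu}.
\end{align*}
By \eqref{eq:chord}, $\beta\geq s(1-\mu)^2/(t+s+1-\mu)$, which implies \eqref{eq:lin}.

\subsubsection{Arbitrary storage (Proposition~\ref{p:any})}

We use the argument behind \cite[Theorem~4]{YMA} with the roles of storage and transcript exchanged. The obstacle is that a transcript, unlike storage, adapts to the requests. We remove it by hiding the servers of interest among others, as in the virtual-user method of \cite{WC}.

Let $P=n/d$, $p=P-1$ and $J=\lfloor1/\mu\rfloor$. The assumptions give $J\geq P$ and $JP\leq q$. Divide the columns of $\A$ into $P$ blocks of $d$ columns. In this proof only, entropies are divided by the block size $mdT$. Thus a block has entropy $1$, a storage at most $\mu P$, and a transcript at most $\beta P$.

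\emph{Random requests.} Form $J$ disjoint groups of $P$ servers, and give any remaining servers zero inputs. Name the blocks $W_0,\dots,W_p$ in a uniformly random order. In each group $i$, tag a uniformly random server, and now let $Z_i$ denote its storage.

For $k\in[p+J]$, let $M_k$ be the transcript for the following requests. The tagged server of group $i$ requests $W_{k-i+1}$ if $k-i+1\in[p]$, and $W_0$ otherwise. The other servers of the group request the other $p$ blocks in uniformly random order. All entropies are conditioned on these random choices.

Because the tagged servers are uniformly random, the requests behind any one $M_k$ are independent uniform bijections from the groups to the blocks. They are also independent of the naming of the blocks. Hence, for fixed $\mathcal S\subseteq\{0,\dots,p\}$, the entropy $H(M_k\mid W_{\mathcal S})=g(|\mathcal S|)$ depends only on $|\mathcal S|$, and not on $k$.

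Let $\omega=g(0)-g(1)=I(M_k;W_0)$. The blocks are independent, so every decrement of $g$ is at least $\omega$. Since $g(0)\leq\beta P$ and $g(P)=0$,
\begin{align}\label{eq:g}
g(j)\leq\beta P-j\omega,\qquad\omega\leq\beta .
\end{align}

\emph{Decoding along a diagonal.} For $i\in[J]$ and $j\in[p]$, put
\begin{align*}
C_{i,j}=(W_0,Z_1,\dots,Z_i,W_{j+1},\dots,W_p),\qquad z_i=H(Z_1,\dots,Z_i\mid W_0).
\end{align*}
Let $\sigma_k$ be the sum of $H(W_j\mid C_{i,j})$ over the pairs with $i+j-1=k$. By the chain rule in $j$,
\begin{align}\label{eq:total}
\sum_{k=1}^{p+J}\sigma_k=\sum_{i=1}^J(p-z_i).
\end{align}
If $i+j-1=k$, then $(M_k,Z_i)$ determines $W_j$, so $H(W_j\mid C_{i,j})=I(M_k;W_j\mid C_{i,j})$. Moreover, $C_{i+1,j-1}$ includes both $C_{i,j}$ and $W_j$. The sum therefore telescopes, and $\sigma_k$ is at most the entropy of $M_k$ given the first $C_{i,j}$ on its diagonal. For $k\leq p$ this gives
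\begin{align}\label{eq:early}
\sigma_k\leq H(M_k\mid W_0,W_{k+1},\dots,W_p)=g(P-k).
\end{align}

Now let $k=p+i$ with $i\in[J]$. The tagged servers of groups $i'\leq i$ request $W_0$, so
\begin{align*}
H(Z_{i'}\mid M_k,W_0)=H(Z_{i'}\mid M_k)-H(W_0\mid M_k)\leq\mu P-1+\omega .
\end{align*}
All pairs on this diagonal have first index larger than $i$. Hence
\begin{align}\label{eq:late}
\sigma_k\leq H(M_k\mid W_0,Z_1,\dots,Z_i)\leq g(1)+i(\mu P-1+\omega)-z_i .
\end{align}
This also holds when the diagonal is empty.

\emph{Summing the diagonals.} Insert \eqref{eq:early} and \eqref{eq:late} in \eqref{eq:total}. The terms $z_i$ cancel, and \eqref{eq:g} gives
\begin{align*}
Jp\leq(p+J)\beta P+\binom{J+1}2(\mu P-1)+\omega\bigg[\binom J2-\binom P2\bigg].
\end{align*}
The bracket is nonnegative because $J\geq P$, so we may replace $\omega$ by $\beta$. Rearranging,
\begin{align}\label{eq:line}
\beta\geq\bigg[Jp+\binom{J+1}2(1-\mu P)\bigg]\bigg/\binom{J+P}2 .
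\end{align}

For fixed $J$, the right side is affine in $\mu$. It equals $(J-1)/(J+p)$ at $\mu=1/J$, and $J/(J+P)$ at $\mu=1/(J+1)$. It is therefore the chord of the convex function $(1-\mu)/(1+p\mu)$ over an interval that contains $\mu$. So $\beta\geq(1-\mu)/(1+p\mu)$. With $P=q/s$, this is the first inequality in \eqref{eq:any}. The second follows from $\mu s\geq1$.

\subsubsection{Row-wise shuffling (Proposition~\ref{p:rowshuffle})}

Let $\nu=d/n=s/q$ and $J=\lfloor\sqrt q\rfloor$, so that $J\nu\leq1$. Consider $J$ jobs on the same matrix $\A$. In job $j$, server $k$ requests the columns $(k+j)d+1,\dots,(k+j+1)d$, taken modulo $n$. No server requests a column twice.

Let $R_{j,k}\subseteq\F^m$ be the row space of the matrix $\mathbf H_k$ in job $j$, and let $R_j=\sum_kR_{j,k}$. For subspaces of $\F^m$, write $\|R\|=\dim(R)/m$. Then $\|R_j\|\leq\beta$. Let $G_j^l$ be the spaces \eqref{eq:flags} built from $R_1,\dots,R_J$. Fix $l$ and put
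\begin{align*}
\delta_j=\|R_j+G^l_{j-1}\|-\|G^l_{j-1}\|,\qquad
\delta_{j,k}=\|R_{j,k}+G^l_{j-1}\|-\|G^l_{j-1}\| .
\end{align*}
Clearly $\sum_k\delta_{j,k}\geq\delta_j$. Lemma~\ref{lem}, applied to a single column with $V$ equal to that column, gives $\sum_j\delta_j\leq l$.

Fix a server $k$. Let $B_j$ be spanned by the transcript $M_j$ of job $j$ and the columns that $k$ requests in it. These spaces are direct sums over the columns of $\A$, so \eqref{eq:flags} acts on each column separately. On a column that $k$ has not requested before job $j$, the space $F^l_{j-1}$ is given by $G^l_{j-1}$. Such columns make up at least a fraction $1-J\nu$ of all columns, and they include those requested in job $j$.

The storage $Z_k$ determines the part of $M_j$ that $k$ sends, and $(Z_k,M_j)$ determines $B_j$. By the chain rule, and since conditioning reduces entropy,
\begin{align*}
I(Z_k;B_j\mid B_j\cap F^l_{j-1})
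&\geq H(\mathbf H_k\A\mid F^l_{j-1})+H(B_j\mid M_j,F^l_{j-1})\\
&\geq(1-J\nu)\,\delta_{j,k}+\nu\big(1-\|G^l_{j-1}\|-\delta_j\big).
\end{align*}
Sum over $j$ using \eqref{eq:lemB} with $V=Z_k$, and then over $k$. This gives
\begin{align*}
lt\geq s\sum_j\big(1-\|G^l_{j-1}\|\big)-(s-1+J\nu)\sum_j\delta_j .
\end{align*}
Since $s\geq1$, we may replace $\sum_j\delta_j$ by $l$. Summing over $l\in[\Lambda]$ and using \eqref{eq:lemA}, we get
\begin{align*}
\binom{\Lambda+1}2(t+s-1+J\nu)\geq sJ\Big(\Lambda-\frac{(J-1)\beta}2\Big).
\end{align*}
By \eqref{eq:chord} with $x=(J-1)\beta$, we have $t+s-1+J\nu\geq s/(\beta+1/J)$. Since $t\geq1$,
\begin{align*}
\beta\geq\frac{s}{t+s-1+J\nu}-\frac1J\geq\frac{s}{t+s-1}-\frac Jq-\frac1J\geq\frac{s}{t+s-1}-\frac3{\sqrt q}.
\end{align*}

\subsubsection{Row-coded storage (Proposition~\ref{p:row})}

This is the sequential cut-set argument of \cite[Lemma~2]{YMA}. Order the servers by non-increasing $|\mathcal R_k|$, so that the first $j$ of them have at least $jd$ outputs. Let them request the columns $\av_1,\dots,\av_n$ of $\A$ in this order. Then $\av_c$ is requested by a server $j(c)\leq\lceil c/d\rceil$, and $j(c)$ is non-decreasing in $c$. Telescoping the conditional entropy of $M$ gives
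\begin{align*}
\beta\geq\sum_{c=1}^nH\big(\av_c\mid Z_1,\dots,Z_{j(c)},\av_1,\dots,\av_{c-1}\big).
\end{align*}
The columns are independent and are encoded separately. Thus the only relevant conditions in the $c$th term are $\mathbf G_k\av_c$ for $k\leq j(c)$, and this term is at least $(1-j(c)\mu)/n$. This proves the first inequality in \eqref{eq:row}. The second follows from $\lceil c/d\rceil\leq1+(c-1)/d$.

\section{Concluding Remarks}\label{sec:end}

The number of columns of $\A$ is a basic parameter of the latency-communication trade-off. For tall matrices, parities across columns allow the storage gain $q\mu$ and the dependence gain $N/n$ to be added, with any number of stragglers. For small $\mu$ and large total gain, this is asymptotically optimal under linear storage. In the range of Proposition~\ref{p:any}, it is optimal within a factor $1/(1-\mu)$ under arbitrary storage.

The characterization is not exact. For linear storage, an additive gap of two in the gain and a factor $(1-\mu)^2$ remain. For $N/n<q\mu$, we have no matching bound when storage and shuffling are both unrestricted. The scheme is also information-theoretic in nature. It needs $m$ exponential in $KnN/q$, and up to $U$ operations per transmitted symbol, which the latency model does not count. Whether the additive gain can be reached with matrices of moderate height is open.

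\appendix
We prove Lemma~\ref{lem}. By induction on $j$, we have $F_j^{l+1}\subseteq F_{j-1}^l\subseteq F_j^l$. In particular, the two summands in \eqref{eq:flags} intersect in $F^l_{j-1}\cap B_j$. Hence
\begin{align*}
|F_j^l|-|F_{j-1}^l|=|F^{l-1}_{j-1}\cap B_j|-|F^l_{j-1}\cap B_j| .
\end{align*}
The sum over $l\geq1$ telescopes to $|B_j|$, which proves \eqref{eq:lemA}.

Let $f(B)=I(V;B)$. For spaces $B$ and $B'$ we have $H(B\mid B')=H(B\mid B\cap B')$ and $H(B\mid B',V)\leq H(B\mid B\cap B',V)$. Subtracting gives
\begin{align*}
f(B+B')-f(B')\geq f(B)-f(B\cap B').
\end{align*}
Apply this with $B=F^{l'-1}_{j-1}\cap B_j$ and $B'=F^{l'}_{j-1}$, and sum over $l'\in[l]$. We obtain
\begin{align*}
\sum_{l'=1}^{l}\big[f(F_j^{l'})-f(F_{j-1}^{l'})\big]\geq f(B_j)-f(F^l_{j-1}\cap B_j)=I\big(V;B_j\mid B_j\cap F^l_{j-1}\big).
\end{align*}
Summed over $j$, the left side equals $\sum_{l'\leq l}f(F_J^{l'})\leq l\,H(V)$. This proves \eqref{eq:lemB}.

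\begin{thebibliography}{99}
\bibitem{LMA} S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``A unified coding framework for distributed computing with straggling servers,'' arXiv:1609.01690, 2016.
\bibitem{ZS} J.~Zhang and O.~Simeone, ``Improved latency-communication trade-off for map-shuffle-reduce systems with stragglers,'' arXiv:1808.06583, 2018.
\bibitem{LMYA} S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018.
\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{Horii} S.~Horii, ``Improved computation-communication trade-off for coded distributed computing using linear dependence of intermediate values,'' arXiv:2005.06118, 2020.
\bibitem{Wan1} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' arXiv:2001.03577, 2020.
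\bibitem{Wan2} K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``Cache-aided general linear function retrieval,'' arXiv:2012.14394, 2020.
\bibitem{CFL} Z.~Chen, P.~Fan, and K.~B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol.~10, no.~17, 2016.
\bibitem{GV} J.~G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved rate-memory tradeoff with coded prefetching,'' \emph{IEEE Trans. Commun.}, vol.~66, no.~10, 2018.
\bibitem{LLK} Q.~Lu, N.~Liu, and W.~Kang, ``On the optimal memory-rate tradeoff of demand-private coded caching,'' arXiv preprint.
\bibitem{Tun} D.~Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045, 2026.
\bibitem{PK} N.~Prakash and M.~N. Krishnan, ``The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$,'' in \emph{Proc. IEEE ISIT}, 2015.
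\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' arXiv:1702.04563, 2017.
\bibitem{WC} K.~Wan and G.~Caire, ``On coded caching with private demands,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~1, 2021.
\end{thebibliography}

\end{document}
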